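# Sharp Worst-Case Conditions for a Planar Multicopter to Avoid Many Constant-Velocity Obstacles, Slower or Faster Than Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quan, Fu and Cai proved that a speed-limited multicopter can avoid one slower obstacle of constant velocity and converge to its waypoint from almost every conflict-free initial state. This paper keeps their planar model and the constant velocities. It allows any finite number of disc obstacles, which may overlap and may be faster than the multicopter. Two inequalities are given in terms of the view angles of the obstacles from the start and from the waypoint. When they hold, a sampled-data controller with a finite detection distance avoids every conflict and brings the filtered position to the waypoint in finite time, with no exceptional initial states. Both inequalities are sharp: any list of angles that violates one of them is realized by obstacles that defeat every controller. For equal radii, this determines the worst-case initial clearance exactly, for every number of obstacles and every speed ratio. That clearance is linear in the number of obstacles. The linear law is shown to fail for maneuvering obstacles that are only slightly slower than the multicopter.

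## I. Introduction

### A. Background

A multicopter shares low airspace with aircraft, birds and balloons that will not give way to it. Several may arrive together, and many are faster than it is.

Quan, Fu and Cai [1] studied this problem with a Lyapunov-like barrier function. Their Theorem 1 gives safety and almost-global convergence for one constant-velocity obstacle that is slower than the multicopter. Their extension to several obstacles requires the obstacles either to move as one body or to stay well separated. They also observe that a surrounded multicopter may have no escape, but do not determine when this can happen.

### B. Existing Avoidance Techniques

The closest results fall into four groups.

- **Reactive methods.** Besides [1], Matveev, Hoy and Savkin [2] prove safety and steady progress among many moving and deforming obstacles. The obstacles must be slower than the robot and mutually disjoint, and progress requires spacing conditions.

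- **Velocity obstacle methods.** Fiorini and Shiller [3] represent the dangerous velocities by wedges, and recent work combines these with barrier functions [4]. With many obstacles, the difficulty is whether an admissible velocity remains. Exact speed-limited planning among constant-velocity polygons is NP-hard [5].

- **Braking methods.** The guarantees in [6], [7] allow fast obstacles, and [7] gives a sufficient sensor horizon. They ensure that the robot is stationary if a collision occurs, which is weaker than excluding collisions.

- **Evasion games.** Chernous'ko [8] showed that a faster evader escapes any finite number of point pursuers; see also [9]. The pursuers may maneuver freely. They must be slower, however, and the guaranteed distance shrinks at least geometrically with their number.

### C. Proposed Method

The controller monitors the fraction of its next straight moves that are blocked. It flies only to points where this fraction is bounded away from one. An averaging argument shows that such a point is always available again one period later.

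The averaging uses two known tools. One is the Archimedean measure from the classical solution of Tarski's plank problem for a disc; see [10]. The other is the weighted form of the inequality for covering a disc by wedges whose vertices lie in a larger concentric disc. That inequality is, to my knowledge, due to Páles [11]; see also [12]. Neither tool is claimed as new, and the required forms are proved below.

### D. Contributions

Let $\mu$ be the ratio of the obstacle speed bound to the multicopter speed bound.

1. Theorem 1 treats any finite number of constant-velocity obstacles and any $\mu>0$ under two view-angle conditions. It needs no separation between obstacles and bounds the arrival time. The conditions hold automatically in the setting of [1, Theorem 1].
2. Theorem 2 shows that neither condition can be weakened as a condition on the angles. Corollary 1 gives the exact worst-case clearance for equal radii.
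3. For equal radii and a fixed margin in the conditions, the detection distance and the deviation from the route are optimal up to constant factors (Proposition 1).
4. If obstacles may maneuver, no clearance polynomial in their number, with degree independent of $\mu$, suffices for all $\mu<1$ (Proposition 2).

The controller differs from that of [1]. It is predictive and needs more computation than a force field.

## II. Problem Formulation

### A. Control Model

As in [1], the multicopter has position $\mathbf p\in\mathbb R^2$ and obeys

$$
\dot{\mathbf p}=\mathbf v,\qquad \dot{\mathbf v}=-l(\mathbf v-\mathbf v_{\rm c}),\qquad \|\mathbf v_{\rm c}\|\le v_{\rm m},
$$

where $l>0$. Its filtered position $\boldsymbol\xi=\mathbf p+\mathbf v/l$ satisfies

$$
\dot{\boldsymbol\xi}=\mathbf v_{\rm c},\qquad \dot{\mathbf p}=l(\boldsymbol\xi-\mathbf p). \tag{1}
$$

Obstacle $i=1,\dots,N$ has center $\mathbf p_i$, velocity $\mathbf v_i$, radius $r_{{\rm o},i}$ and filtered position $\boldsymbol\xi_i=\mathbf p_i+\mathbf v_i/l$. Its *conflict radius* is $R_i=r_{\rm s}+r_{{\rm o},i}$, where $r_{\rm s}$ is the safety radius. There is no *conflict* at time $t$ if

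$$
\|\boldsymbol\xi(t)-\boldsymbol\xi_i(t)\|>R_i\quad\text{for all } i. \tag{2}
$$

This is the safety requirement of [1]. Obstacles may overlap one another.

### B. Two Types of View Angles

Let $\mathbf p_{\rm wp}$ be a fixed waypoint. The half-angles subtended by obstacle $i$ at the start and at the waypoint are

$$
\alpha_i=\arcsin\frac{R_i}{\|\boldsymbol\xi_i(0)-\boldsymbol\xi(0)\|},\qquad
\beta_i=\arcsin\frac{R_i}{\|\boldsymbol\xi_i-\mathbf p_{\rm wp}\|}.
$$

The angle $\beta_i$ is defined only for static obstacles. For $0<\alpha<\pi/2$, put

$$
\omega_m(\alpha)=
\begin{cases}
\dfrac{\alpha+\arcsin(m\sin\alpha)}{\pi}, & 0<m\le1,\\[3mm]
\dfrac{\alpha}{\arcsin(1/m)}, & m\ge1.
\end{cases}
$$

The two expressions agree at $m=1$, so $\omega_m$ is continuous in $m$. Define

$$
\Lambda(m)=\sum_{i=1}^N\omega_m(\alpha_i),\qquad
\Lambda_{\rm wp}=\frac1\pi\sum_{i:\,\mathbf v_i=\mathbf 0}\beta_i .
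$$

### C. Multiple Obstacle Avoidance Control Problem

**Assumption 1.** Each $\mathbf v_i$ is constant and $\|\mathbf v_i\|\le v_{\rm o}=\mu v_{\rm m}$, where $\mu>0$ is arbitrary. The state and radius of obstacle $i$ are available whenever $\|\boldsymbol\xi-\boldsymbol\xi_i\|\le r_{\rm d}$. The *detection distance* $r_{\rm d}$ is specified in (6).

**Assumption 2.** There is no conflict at $t=0$, and $\Lambda(\mu)<1$.

**Assumption 3.** Each static obstacle satisfies $\|\boldsymbol\xi_i-\mathbf p_{\rm wp}\|>R_i$, and $\Lambda_{\rm wp}<1$.

**Problem.** Design $\mathbf v_{\rm c}$ so that (2) holds for all $t\ge0$ and $\boldsymbol\xi(t)\to\mathbf p_{\rm wp}$. By (1), this also gives $\mathbf p(t)\to\mathbf p_{\rm wp}$.

**Remark 1.** If $N=1$ and $\mu\le1$, then $\Lambda(\mu)\le2\alpha_1/\pi<1$ and $\Lambda_{\rm wp}<1/2$. Both inequalities are then automatic. Every situation covered by [1, Theorem 1] is therefore covered here, together with its exceptional initial states and the case of equal speeds.

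## III. Preliminaries

### A. A Measure on Velocities

A *wedge* is a closed planar sector of infinite radius and half-angle less than $\pi/2$.

**Lemma 1.** For each $m>0$, there is a probability measure $\nu_m$ on the closed unit disc with the following property. Every wedge of half-angle $\alpha$ whose vertex has norm at most $m$ has measure at most $\omega_m(\alpha)$.

*Proof.* See Appendix A. $\square$

### B. Random Straight Moves

Let $\mathbf U$ have density $1/\big(2\pi\sqrt{1-\|\mathbf u\|^2}\big)$ on the open unit disc. This density is rotation invariant, and its integral along every chord is $1/2$. Hence, for any line $\ell$, point $\mathbf c$ and $a>0$,

$$
\Pr\{\operatorname{dist}(\mathbf c+a\mathbf U,\ell)\le r\}\le r/a. \tag{3}
$$

**Lemma 2.** Let $S\ge\sum_iR_i$. Let $\mathbf X=\mathbf c+a_1\mathbf U$ and $\mathbf Y=\mathbf c'+a_2\mathbf U'$, where $a_1,a_2>0$ and $\mathbf U'$ is an independent copy of $\mathbf U$. Suppose that $\boldsymbol\xi$ moves uniformly from $\mathbf X$ to $\mathbf Y$ during a fixed interval $[t',t'']$. If the obstacle velocities are constant, the probability of a conflict is at most

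$$
\frac{2S}{a_1}+\frac{2S}{a_2}.
$$

*Proof.* Fix $i$ and put $\tilde{\mathbf X}=\mathbf X-\boldsymbol\xi_i(t')$ and $\tilde{\mathbf Y}=\mathbf Y-\boldsymbol\xi_i(t'')$. A conflict with obstacle $i$ means that

$$
\|(1-s)\tilde{\mathbf X}+s\tilde{\mathbf Y}\|\le R_i\quad\text{for some }s\in[0,1].
$$

If $s\ge1/2$, division by $s$ shows that $\tilde{\mathbf Y}$ is within $2R_i$ of a line containing $\mathbf 0$ and $\tilde{\mathbf X}$. Conditionally on $\mathbf X$, this has probability at most $2R_i/a_2$ by (3). The case $s\le1/2$ similarly contributes at most $2R_i/a_1$. Sum over $i$. $\square$

## IV. Obstacle Avoidance Control

### A. Reference Model

Choose $S\ge\sum_iR_i$ and a *margin* $\eta\in(0,1/3]$ such that

$$
\Lambda\!\left(\frac{\mu+\eta}{1-\eta}\right)\le1-\eta. \tag{4}
$$

For arrival, also require

$$
\Lambda_{\rm wp}<1-\eta. \tag{5}
$$

Assumptions 2 and 3, respectively, give (4) and (5) for every sufficiently small $\eta$. Choose any step length $b>0$ and set

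$$
a=\frac{4S}{\eta^2},\qquad H=\frac{2a+b}{v_{\rm m}},\qquad r_{\rm d}=S+3(1+\mu)(2a+b). \tag{6}
$$

The *route* is the segment from $\boldsymbol\xi(0)$ to $\mathbf p_{\rm wp}$, and its length is $L$. Put $t_0=0$. For $k\ge1$, define:

- the time $t_k=a/v_{\rm m}+(k-1)H$;
- the point $\mathbf c_k$ on the route at distance $\min\{(k-1)b,L\}$ from $\boldsymbol\xi(0)$;
- the closed disc $\mathcal D_k$ with center $\mathbf c_k$ and radius $a$.

*Leg $k$ from $\mathbf x$ to $\mathbf y$* is the motion on $[t_k,t_{k+1}]$ that starts at $\boldsymbol\xi(t_k)=\mathbf x$ and uses

$$
\mathbf v_{\rm c}=\frac{\mathbf y-\mathbf x}{t_{k+1}-t_k}.
$$

A leg is *clear* if (2) holds throughout that closed interval, and *blocked* otherwise. By (6), every leg from $\mathcal D_k$ to $\mathcal D_{k+1}$ respects the speed limit. So does leg $0$ from $\boldsymbol\xi(0)=\mathbf c_1$ to any point of $\mathcal D_1$.

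### B. Barrier Function Design and Analysis

For $k\ge1$ and $\mathbf x\in\mathcal D_k$, define

$$
V_k(\mathbf x)=\Pr\{\text{leg }k\text{ from }\mathbf x\text{ to }\mathbf c_{k+1}+a\mathbf U\text{ is blocked}\}.
$$

The endpoint pairs of blocked legs form a closed set, so $V_k$ is Borel measurable. Probability serves only to define and analyze $V_k$; the controller need not randomize.

**Lemma 3.** Under Assumptions 1–2 and (4), the following hold.

(i) There is $\mathbf y\in\mathcal D_1$ such that leg $0$ from $\boldsymbol\xi(0)$ to $\mathbf y$ is clear and $V_1(\mathbf y)\le1-\eta$.

(ii) If $\mathbf x\in\mathcal D_k$ and $V_k(\mathbf x)\le1-\eta$, there is $\mathbf y\in\mathcal D_{k+1}$ such that leg $k$ from $\mathbf x$ to $\mathbf y$ is clear and $V_{k+1}(\mathbf y)\le\eta$.

*Proof.* See Appendix B. $\square$

### C. Controller Design

The controller makes a decision at $t_0$ and whenever its last maneuver ends.

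- **Rule 0 (depart).** At $t_0$, fly to a point given by Lemma 3(i).

- **Rule 1 (rejoin).** At a decision time $t_k$ with $k\ge1$, suppose that $V_{k+2}(\mathbf c_{k+2})\le1-\eta$. Suppose also that, for some $\mathbf y\in\mathcal D_{k+1}$, legs $k$ and $k+1$ of the path
$$
\boldsymbol\xi(t_k)\to\mathbf y\to\mathbf c_{k+2}
$$
are clear. Then fly both legs, taking $\mathbf y=\mathbf c_{k+1}$ whenever that choice qualifies.

- **Rule 2 (evade).** If Rule 1 does not apply, fly one clear leg to a point $\mathbf y\in\mathcal D_{k+1}$ with $V_{k+1}(\mathbf y)\le\eta$.

All remaining choices are arbitrary.

### D. Safety and Convergence Analysis

Fix $T_{\rm c}\ge0$ such that every non-static obstacle satisfies

$$
\|\boldsymbol\xi_i(t)-\mathbf p_{\rm wp}\|>a+R_i\quad\text{for }t\ge T_{\rm c}.
$$

Such a time exists because there are finitely many obstacles and their velocities are constant. The controller does not need to know it.

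**Theorem 1.** Under Assumptions 1–2, with parameters satisfying (4) and (6), Rules 0–2 have the following properties.

(i) They can always be executed, $\|\mathbf v_{\rm c}\|\le v_{\rm m}$, and there is no conflict at any $t\ge0$.

(ii) The filtered position stays within distance $a$ of the route. Each decision needs only the obstacles currently within distance $r_{\rm d}$.

(iii) If Assumption 3 and (5) also hold, then $\boldsymbol\xi(t)=\mathbf p_{\rm wp}$ for all

$$
t\ge\max\left\{\left(1+\frac{2a}{b}\right)\frac{L}{v_{\rm m}},\;T_{\rm c}\right\}+5H. \tag{7}
$$

From that time on, $\|\mathbf p-\mathbf p_{\rm wp}\|$ decays exponentially at rate $l$.

*Proof.*

**Step 1: Safety.** At every decision time $t_k$ with $k\ge1$, we claim that

$$
\boldsymbol\xi(t_k)\in\mathcal D_k,\qquad V_k(\boldsymbol\xi(t_k))\le1-\eta. \tag{8}
$$

Lemma 3(i) gives (8) for $k=1$. Rule 1 preserves (8) by definition. If Rule 1 does not apply, Lemma 3(ii) makes Rule 2 available, and it preserves (8) because $\eta\le1-\eta$. Every leg flown is clear and respects the speed limit. This proves (i).

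**Step 2: Locality.** The closed $a$-neighborhood of the route is convex and contains every $\mathcal D_k$. It therefore contains the trajectory.

Every leg examined at time $t_k$, including those used to evaluate the barrier function, ends by $t_k+3H$. Each is part of a path from $\boldsymbol\xi(t_k)$ with speed at most $v_{\rm m}$. Obstacle $i$ can block such a leg only if its distance at $t_k$ is at most

$$
R_i+3H(v_{\rm m}+v_{\rm o})\le r_{\rm d}.
$$

This proves (ii).

**Step 3: Legs near the waypoint.** Let $K\ge1$ be the least index with $\mathbf c_K=\mathbf p_{\rm wp}$ and $t_K\ge T_{\rm c}$. For $k\ge K$, every leg lies in the disc of radius $a$ about $\mathbf p_{\rm wp}$. Only static obstacles can block it.

Put $\mathbf Y=\mathbf p_{\rm wp}+a\mathbf U$. A leg between $\mathbf p_{\rm wp}$ and $\mathbf Y$, in either direction, is blocked only if the ray from $\mathbf p_{\rm wp}$ through $\mathbf Y$ meets the conflict disc of a static obstacle. By rotation invariance, this has probability at most $\Lambda_{\rm wp}$. In particular,

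$$
V_k(\mathbf p_{\rm wp})<1-\eta\qquad(k\ge K). \tag{9}
$$

If also $V_k(\boldsymbol\xi(t_k))\le\eta$, the path $\boldsymbol\xi(t_k)\to\mathbf Y\to\mathbf p_{\rm wp}$ is blocked with probability at most $\eta+\Lambda_{\rm wp}<1$. Together with (9), this shows that Rule 1 applies. Thus any use of Rule 2 at or after $t_K$ is followed immediately by Rule 1.

**Step 4: Arrival.** If $t_K$ is a decision time, Step 3 shows that a maneuver ends at $\mathbf p_{\rm wp}$ at time $t_{K+2}$ or $t_{K+3}$. Otherwise Rule 1 was used at $t_{K-1}$, and it ends at $\mathbf c_{K+1}=\mathbf p_{\rm wp}$.

At that point hovering is clear by Assumption 3. By (9), Rule 1 selects hovering at every later decision. Since $t_1\le H/2$,

$$
t_K\le\max\{t_1+\lceil L/b\rceil H,\;T_{\rm c}+H\}\le\max\{LH/b,\;T_{\rm c}\}+2H.
$$

Adding $3H$ gives (7). The exponential decay follows from (1). $\square$

**Remark 2.** By Step 2, undetected obstacles can be omitted when Lemma 2 is applied. It is therefore enough that $S$ bound each $R_i$ and, at each decision time, the sum of the detected conflict radii. The parameters then depend on the local traffic rather than on the total number of obstacles met.

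### E. Sharpness of the Conditions

The next theorem applies to all trajectories, including curved ones planned with complete information.

**Theorem 2.** Let $\mu>0$, and let all prescribed angles lie in $(0,\pi/2)$.

(i) If $\sum_i\omega_\mu(\alpha_i)\ge1$, there are obstacles with initial half-angles $\alpha_i$ and constant velocities of norm $v_{\rm o}$ for which every admissible trajectory has a conflict.

(ii) If $\sum_i\beta_i\ge\pi$, there are static obstacles with half-angles $\beta_i$ for which the waypoint cannot be approached without conflict from any sufficiently distant start.

*Proof.* Normalize $v_{\rm m}=1$. Scaling length and time together preserves angles and speeds, so the radii constructed below can be made larger than $r_{\rm s}$. For (i), take $\boldsymbol\xi(0)=\mathbf 0$.

**Case 1: $\mu\le1$ (a closing ring).** Put

$$
\gamma_i=\arcsin(\mu\sin\alpha_i),\qquad \varphi_i=\alpha_i+\gamma_i,\qquad h_i=\frac{\cos\gamma_i}{\cos\alpha_i}\ge1.
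$$

Since $\sum_i\varphi_i\ge\pi$, there are unit vectors $\mathbf e_i$ such that the closed arcs of half-angle $\varphi_i$ about them cover the unit circle. Set

$$
\boldsymbol\xi_i(t)=(h_i+\mu-\mu t)\mathbf e_i,\qquad
R_i=(h_i+\mu)\sin\alpha_i=\frac{\sin\varphi_i}{\cos\alpha_i}.
$$

The initial half-angles are $\alpha_i$. The identity

$$
\cos^2\alpha+\cos^2\gamma-2\cos\alpha\cos\gamma\cos(\alpha+\gamma)=\sin^2(\alpha+\gamma)
$$

gives $R_i^2=(h_i-1)^2+2h_i(1-\cos\varphi_i)$.

Let $0\le s\le1$, and let the unit vector $\mathbf u$ make an angle $\psi\le\varphi_i$ with $\mathbf e_i$. Then

$$
\|(1-s)\mathbf u-\boldsymbol\xi_i(1+s/\mu)\|^2
=(h_i-1)^2+2(1-s)(h_i-s)(1-\cos\psi)\le R_i^2.
$$

Thus the conflict discs cover the circle of radius $1-s$ at time $1+s/\mu$. The continuous function $\|\boldsymbol\xi(1+s/\mu)\|-(1-s)$ is nonpositive at $s=0$ and nonnegative at $s=1$. At one of its zeros there is a conflict.

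**Case 2: $\mu>1$ (an advancing wall).** Fix a unit vector $\mathbf e$. Let $\Gamma$ be the closed unit-circle arc of half-angle $\Theta=\arcsin(1/\mu)$ about $\mathbf e$. Since $\sum_i\alpha_i\ge\Theta$, it can be covered by closed arcs of half-angles $\alpha_i$ with centers $\mathbf e_i\in\Gamma$. Set

$$
\boldsymbol\xi_i(t)=(\sec\alpha_i)\,\mathbf e_i-\mu t\,\mathbf e,\qquad R_i=\tan\alpha_i .
$$

The initial half-angles are $\alpha_i$. A unit vector $\mathbf u$ within angle $\alpha_i$ of $\mathbf e_i$ satisfies

$$
\|\mathbf u-(\sec\alpha_i)\mathbf e_i\|^2\le\sec^2\alpha_i-1=R_i^2. \tag{10}
$$

So the conflict discs cover $\Gamma$ in the frame moving with the obstacles.

In this frame the multicopter is at $\boldsymbol\zeta=\boldsymbol\xi+\mu t\mathbf e$. Its velocity lies in the unit disc about $\mu\mathbf e$, which is contained in the convex cone over $\Gamma$. Hence $\boldsymbol\zeta$ stays in that cone. Since $\mathbf e^{\rm T}\boldsymbol\zeta\ge(\mu-1)t$, it must cross $\Gamma$. This proves (i).

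For (ii), cover the unit circle by closed arcs of half-angles $\beta_i$ with centers $\mathbf e_i$. Place static obstacles at $\mathbf p_{\rm wp}+(\sec\beta_i)\mathbf e_i$ with $R_i=\tan\beta_i$. By the calculation in (10), they cover the unit circle about the waypoint. $\square$

**Remark 3.** Sharpness refers to the worst case for given angles and a given speed bound. A particular configuration with $\Lambda(\mu)\ge1$ may be harmless, for example when all obstacles are receding.

**Corollary 1.** Let $d>R$. Consider $N$ constant-velocity obstacles with conflict radius $R$, speeds at most $\mu v_{\rm m}$, and initial filtered distances at least $d$. Conflict can be avoided in every such configuration if and only if $d>d^*$, where

$$
d^*=
\begin{cases}
R, & N=1,\ \mu\le1,\\[1mm]
R\,\dfrac{\sqrt{1+2\mu\cos(\pi/N)+\mu^2}}{\sin(\pi/N)}, & N\ge2,\ \mu\le1,\\[4mm]
\dfrac{R}{\sin\!\big(\frac1N\arcsin\frac1\mu\big)}, & \mu>1.
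\end{cases} \tag{11}
$$

*Proof.* Put $\alpha=\arcsin(R/d)$. The function $\omega_\mu$ is increasing, so Theorem 1(i) gives safety when $N\omega_\mu(\alpha)<1$. Otherwise, apply Theorem 2(i) with all angles equal to $\alpha$. Its obstacles have equal radii and equal initial distances, which scale to $R$ and $d$.

It remains to solve $N\omega_\mu(\alpha)=1$. For $N=1$ and $\mu\le1$, there is no solution in $(0,\pi/2)$. For $N\ge2$ and $\mu\le1$, the solution satisfies $\sin(\pi/N-\alpha)=\mu\sin\alpha$, so

$$
\cot\alpha=\frac{\mu+\cos(\pi/N)}{\sin(\pi/N)}.
$$

For $\mu>1$, it is $\alpha=\arcsin(1/\mu)/N$. Substitution in $d^*=R/\sin\alpha$ gives (11). $\square$

**Proposition 1.** Fix $N\ge2$, $R$, $\mu$, $\eta$, the initial state and the waypoint. Suppose that a deterministic controller with some detection distance $r$ solves the problem for every configuration of at most $N$ obstacles with conflict radius $R$ and constant velocities of norm at most $v_{\rm o}$ that satisfies Assumptions 2–3, (4) and (5). Then

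$$
r\ge d^*\ge(1+\mu)NR/\pi .
$$

Moreover, in some such configuration the filtered position goes farther than $NR$ from the route.

*Proof.* See Appendix C. $\square$

With $S=NR$ and $b=2a$, Theorem 1 has $r_{\rm d}\le49(1+\mu)NR/\eta^2$ and deviation at most $4NR/\eta^2$. For fixed $\eta$, both are optimal up to factors independent of $N$ and $\mu$.

### F. Limits of Extension to Maneuvering Obstacles

The safety lemma of [1] allows one slower obstacle to follow any path with $\|\dot{\boldsymbol\xi}_i\|\le v_{\rm o}$. For many obstacles, this freedom changes the order of the required clearance.

**Proposition 2.** Let $\mu=1-\delta$ with $0<\delta\le1/2000$, and let $N=3^n$ with $n\ge1$. There are $N$ maneuvering, possibly overlapping obstacles of conflict radius $R$, initially at distance

$$
R\,N^{\log_3(1/(150\delta))},
$$

that can force a conflict against every causal controller while obeying $\|\dot{\boldsymbol\xi}_i\|\le v_{\rm o}$.

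*Proof.* See Appendix D. $\square$

The exponent exceeds $2$ and tends to infinity as $\mu\to1$. For constant velocities, in contrast, (11) gives $d^*\le NR$ whenever $\mu\le1$.

## V. Examples

The following values are computed from the formulas. No simulation or flight test is reported.

**(1) Head-on encounter.** The first scenario of [1] has $R_1=15$ m, $v_{\rm m}=6$ m/s, $v_{\rm o}=5$ m/s and initial filtered distance $29$ m. It is an exceptional case in which the controller of [1] fails to arrive. Here $\Lambda(\mu)\approx0.315$ and $\Lambda_{\rm wp}=0$, so Theorem 1 gives both safety and arrival.

**(2) Several obstacles.** The table lists $d^*/R$.

| | $N=1$ | $N=2$ | $N=4$ | $N=10$ |
|---|---|---|---|---|
| $\mu=0.5$ | 1 | 1.118 | 1.978 | 4.801 |
| $\mu=1$ | 1 | 1.414 | 2.613 | 6.392 |
| $\mu=2$ | 2 | 3.864 | 7.661 | 19.107 |

For instance, four constant-velocity obstacles moving at no more than half the multicopter's top speed cannot force a conflict from distance $2R$.

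## VI. Conclusions

For planar constant-velocity obstacles, two view-angle inequalities decide whether safe arrival can be guaranteed in the worst case. They replace the restrictions in [1] on the number, speed and mutual separation of the obstacles, and they leave no exceptional initial states. The inequalities and the clearance (11) are exact. The constants in the detection distance and the route deviation are conservative, and they grow as the margin $\eta$ tends to zero. Their best values are not determined here.

## VII. Appendix

### A. Proof of Lemma 1

Let $\mathbf w$ be the vertex of the wedge.

**Case 1: $m\le1$.** Let $\nu_m$ be uniform on the unit circle. Rotate coordinates so that $\mathbf w=(-\kappa,0)$ with $0\le\kappa\le m$.

If $\kappa<1$, the ray from $\mathbf w$ in direction $\theta$ meets the circle at polar angle $\theta+g(\theta)$, where $g(\theta)=\arcsin(\kappa\sin\theta)$. The derivative

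$$
g'(\theta)=\frac{\kappa\cos\theta}{\sqrt{1-\kappa^2+\kappa^2\cos^2\theta}}
$$

is a nondecreasing function of $\cos\theta$. Its integral over an interval of length $2\alpha$ is therefore largest on $[-\alpha,\alpha]$. The wedge cuts an arc of length at most $2\alpha+2\arcsin(\kappa\sin\alpha)\le2\pi\omega_m(\alpha)$.

If $\kappa=m=1$, a ray with $|\theta|<\pi/2$ meets the circle again at polar angle $2\theta$. Every other ray meets it only at $\mathbf w$. The arc length is then at most $4\alpha=2\pi\omega_1(\alpha)$.

**Case 2: $m>1$.** Define

$$
f(\mathbf u)=\frac{\sqrt{m^2-1}}{\pi\,(m^2-\|\mathbf u\|^2)\sqrt{1-\|\mathbf u\|^2}}
$$

on the open unit disc, and $f=0$ elsewhere. Consider a line at distance $s<1$ from the origin. Let $\tau$ be arc length along it, measured from its point nearest the origin. Put $A=\sqrt{m^2-s^2}$ and $B=\sqrt{1-s^2}$. The substitution $\tau=B\sin\psi$ gives

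$$
\int_{-B}^{B}f\,d\tau=\frac{\sqrt{A^2-B^2}}{\pi}\int_{-\pi/2}^{\pi/2}\frac{d\psi}{A^2-B^2\sin^2\psi}=\frac1A .
$$

Suppose that a ray from $\mathbf w$ follows this line in the direction $\mathbf e$ of increasing $\tau$, and that $\mathbf w$ has coordinate $-\lambda$. Since $\|\mathbf w\|\le m$, we have $\lambda\le A$. Also, $f$ is even in $\tau$, and $\tau+A>0$ on the chord. Hence

$$
\int_0^\infty f(\mathbf w+\rho\mathbf e)\,\rho\,d\rho
=\int_{-B}^B\max\{\tau+\lambda,0\}f\,d\tau
\le\int_{-B}^B(\tau+A)f\,d\tau=1. \tag{12}
$$

Rays that miss the open disc contribute zero. Polar integration about $\mathbf w$ therefore bounds the integral of $f$ over the wedge by $2\alpha$.

If $\|\mathbf w\|=m$, equality holds in (12) for every ray that meets the open disc. These rays fill an angle $2\arcsin(1/m)$, which is thus the total integral of $f$. Normalizing $f$ gives $\nu_m$. $\square$

### B. Proof of Lemma 3

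Both parts use the following fact. If $Z\ge0$, $\mathbb EZ\le\eta z$ with $z>0$, and an event has probability at least $\eta$, then $Z\le z$ at some outcome in that event.

**(i)** Put $m=(\mu+\eta)/(1-\eta)$. Let $\mathbf W$ have law $\nu_m$ and be independent of $\mathbf U$. Set

$$
\mathbf Y=\boldsymbol\xi(0)+a(1-\eta)\mathbf W+a\eta\mathbf U\in\mathcal D_1 .
$$

Leg $0$ to $\mathbf Y$ has velocity $v_{\rm m}\big((1-\eta)\mathbf W+\eta\mathbf U\big)$. Obstacle $i$ can block it only if the relative velocity points within angle $\alpha_i$ of $\boldsymbol\xi_i(0)-\boldsymbol\xi(0)$. Given $\mathbf U$, this confines $\mathbf W$ to a wedge of half-angle $\alpha_i$ with vertex

$$
\frac{\mathbf v_i/v_{\rm m}-\eta\mathbf U}{1-\eta},
$$

whose norm is at most $m$. By Lemma 1 and (4), the leg is clear with probability at least $1-\Lambda(m)\ge\eta$.

Now condition on $\mathbf W$ and apply Lemma 2 to leg $1$, with $a_1=a\eta$ and $a_2=a$. Since $\eta\le1/3$,

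$$
\mathbb EV_1(\mathbf Y)\le\frac{2S}{a\eta}+\frac{2S}{a}=\frac{\eta+\eta^2}{2}\le\eta(1-\eta).
$$

Apply the fact with $z=1-\eta$.

**(ii)** Set $\mathbf Y=\mathbf c_{k+1}+a\mathbf U$. Leg $k$ from $\mathbf x$ to $\mathbf Y$ is clear with probability $1-V_k(\mathbf x)\ge\eta$. Lemma 2, applied to leg $k+1$, gives $\mathbb EV_{k+1}(\mathbf Y)\le4S/a=\eta^2$. Apply the fact with $z=\eta$. $\square$

### C. Proof of Proposition 1

**Step 1: Detection distance.** Suppose that $r<d^*$. Let $\boldsymbol\xi^0$ be the trajectory when no obstacle is present. It converges, so there is $T_1$ such that

$$
\|\boldsymbol\xi^0(t)-\boldsymbol\xi^0(t')\|<d^*-r\qquad(t,t'\ge T_1).
$$

Take the configuration of Theorem 2(i) with radii $R$ and distances $d^*$. In both constructions $\boldsymbol\xi_i(0)^{\rm T}\mathbf v_i\le0$. At negative times, every obstacle is therefore at distance at least $d^*$ from the origin.

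Translate this configuration so that its origin becomes $\boldsymbol\xi^0(T)$ and its initial time becomes $T>T_1$. On $[T_1,T]$, every obstacle is farther than $r$ from $\boldsymbol\xi^0(t)$. On $[0,T_1]$, the obstacles are arbitrarily far away if $T$ is large.

For large $T$, the assumptions and (4)–(5) hold, and nothing is detected up to time $T$. The multicopter thus follows $\boldsymbol\xi^0$ until $T$, after which Theorem 2 forces a conflict. Hence $r\ge d^*$.

**Step 2: Size of $d^*$.** For every $\mu>0$,

$$
\omega_\mu(\alpha)\ge\frac{(1+\mu)\sin\alpha}{\pi}.
$$

For $\mu\le1$, use $\arcsin x\ge x$. For $\mu>1$, use $\arcsin(1/\mu)\le\pi/(2\mu)\le\pi/(1+\mu)$. At $\sin\alpha=R/d^*$ the left side equals $1/N$, so $d^*\ge(1+\mu)NR/\pi$.

**Step 3: Deviation.** Place $N$ centers at spacing $2R$ on a line perpendicular to the route, symmetrically about the line containing the route. If $L=0$, choose the route direction arbitrarily. The conflict discs cover a cross-section of the strip of half-width $NR$.

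Let this row approach along the strip at speed $v_{\rm o}$, starting far enough away for (4) to hold. A trajectory that stays within distance $NR$ of the route is bounded and lies in the strip. It must therefore meet the row. $\square$

### D. Proof of Proposition 2

Normalize $v_{\rm m}=1$. The obstacles pursue the delayed path $\mathbf x(t)=\boldsymbol\xi(\max\{t-R/2,0\})$, so they use only past information. Put $\mathbf u=\dot{\mathbf x}$ and $\mathbf z_i=\boldsymbol\xi_i-\mathbf x$. The strategy adapts classical parallel pursuit [13] to slower pursuers.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be unit vectors at mutual angles $2\pi/3$. A *formation of scale $d$* consists of three equal groups, with $\|\mathbf z_i-d\mathbf e_j\|\le d/20$ for each member of group $j$. Initially, place $N/3$ obstacles at each point $\mathbf z_i=d_0\mathbf e_j$, where $d_0=R(150\delta)^{-n}$. This is the distance in the statement.

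**Step 1: Targets.** Given a formation of scale $d$, put $d'=150\delta d\le3d/40$. Divide each group evenly among the three relative targets $d'\mathbf e_1,d'\mathbf e_2,d'\mathbf e_3$. If the groups are singletons, use the target $\mathbf 0$ instead.

For a member $i$ of group $j$, the vector from its target to its starting relative position differs from $d\mathbf e_j$ by at most $d/8$. Its length is at most $9d/8$, and its direction $\mathbf f_i$ satisfies $\|\mathbf f_i-\mathbf e_j\|\le1/4$.

**Step 2: Motion.** At each instant, activate the first group $j$ with $\mathbf u^{\rm T}\mathbf e_j\ge\|\mathbf u\|/2$. Such a group always exists. Its unfinished members use velocity $\mu(\mathbf u-\mathbf f_i/2)$, and all other obstacles use $\mu\mathbf u$. A member *finishes* when the accumulated term $-\mu\mathbf f_i/2$ equals the displacement from its starting relative position to its target.

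These velocities are admissible. For an active member, $\mathbf u^{\rm T}\mathbf f_i\ge\|\mathbf u\|/4$, so

$$
\|\mathbf u-\mathbf f_i/2\|^2\le\|\mathbf u\|^2-\|\mathbf u\|/4+1/4\le1.
$$

**Step 3: Iteration.** During a round of duration $7.5d$, some group is active for at least $2.5d$. Each of its members needs at most $9d/(4\mu)\le2.5d$ to finish.

The only other term in $\dot{\mathbf z}_i$ is $-\delta\mathbf u$. At the end of the round, every member of that group is therefore within $7.5\delta d=d'/20$ of its target. Unless it is a singleton, the group now makes up a formation of scale $d'$ with one third as many obstacles.

After $n$ rounds, one obstacle is within $R/20$ of $\mathbf x$. Its distance from $\boldsymbol\xi$ is at most $R/20+R/2<R$. $\square$

## References

[1] Q. Quan, R. Fu and K.-Y. Cai, "Practical control for multicopters to avoid non-cooperative moving obstacles," arXiv:2101.02889, 2021.

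[2] A. S. Matveev, M. C. Hoy and A. V. Savkin, "Reactive kinematic navigation among moving and deforming obstacles with global proofs," arXiv:1403.4929, 2014.

[3] P. Fiorini and Z. Shiller, "Motion planning in dynamic environments using velocity obstacles," *Int. J. Robotics Research*, vol. 17, no. 7, pp. 760–772, 1998.

[4] A. Haraldsen et al., "Safety-critical control of nonholonomic vehicles in dynamic environments using velocity obstacles," arXiv:2310.00713, 2023.

[5] J. Canny and J. Reif, "New lower bound techniques for robot motion planning problems," *Proc. 28th IEEE Symp. Foundations of Computer Science*, pp. 49–60, 1987.

[6] S. Mitsch, K. Ghorbal, D. Vogelbacher and A. Platzer, "Formal verification of obstacle avoidance and navigation of ground robots," arXiv:1605.00604, 2016.

[7] S. Vaskov et al., "Towards provably not-at-fault control of autonomous robots in arbitrary dynamic environments," arXiv:1902.02851, 2019.

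[8] F. L. Chernous'ko, "A problem of evasion from many pursuers," *J. Applied Mathematics and Mechanics*, vol. 40, no. 1, pp. 11–20, 1976.

[9] M. Abrahamsen, J. Holm, E. Rotenberg and C. Wulff-Nilsen, "Escaping an infinitude of lions," arXiv:2012.11181, 2020.

[10] W. Verreault, "Plank theorems and their applications: a survey," arXiv:2203.05540, 2022.

[11] Zs. Páles, "On a generalization of the plank problem," in *General Inequalities 6*, Birkhäuser, 1992, pp. 473–476; arXiv:1212.0882.

[12] A. Bezdek, "On a generalization of Tarski's plank problem," *Discrete & Computational Geometry*, vol. 38, pp. 189–200, 2007.

[13] B. N. Pshenichnyi, "Simple pursuit by several objects," *Cybernetics*, vol. 12, pp. 484–485, 1976.
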